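\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\KL}[2]{\mathrm{KL}\left[#1\,\middle\Vert\,#2\right]}
\newcommand{\IW}{\mathrm{IW}\text{-}\mathrm{ELBO}_M}

\title{Importance Weighting and Exponential Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domke and Sheldon showed that the looseness of the importance weighted
evidence lower bound is a KL-divergence between augmented distributions,
and that with $M$ samples it is asymptotic to the relative variance of
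the weights divided by $2M$. We give short, self-contained proofs of both
results. The first is a symmetry argument. For the second, we show that
the looseness equals $\E\,G(\xi/M)$, where $\xi$ is a standard exponential
variable and $G$ does not depend on $M$. The limit is then the slope of
$G$ at zero. This removes all the moment inequalities of the original
proof, and weakens its assumptions to ones that are also necessary.
\end{abstract}

\section{Introduction}

Inference in a probabilistic model $p(\z,\x)$ concerns the posterior
$p(\z\mid\x)$ and its normalizing constant $p(\x)$. Variational inference
approximates both with one tractable density $q$, through the identity
\begin{equation}
\log p(\x)=\underbrace{\E_{q(\z)}\log\frac{p(\z,\x)}{q(\z)}}_{\text{evidence lower bound (ELBO)}}
+\KL{q(\z)}{p(\z\mid\x)}.
\label{eq:elbo}
\end{equation}
The ratio $R=p(\z,\x)/q(\z)$, with $\z\sim q$, is an importance weight.
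Replacing it by an average $R_M$ of $M$ independent copies gives the
importance weighted bound $\IW=\E\log R_M$ of Burda et al.~\cite{burda}.
We study its \emph{looseness},
\[
\delta_M=\log p(\x)-\E\log R_M .
\]

Domke and Sheldon~\cite{ds18} described $\delta_M$ in two ways. Their
Theorem~1 identifies it with a KL-divergence, and their Theorem~3 shows
that $M\delta_M\to\V[R]/(2p(\x)^2)$. Nearly all of the technical work is
in the second result. Its proof expands $\log R_M$ around $p(\x)$ and must
then bound the remainder in both tails of $R_M$, whose distribution changes
with $M$.

Our contribution is a proof of this limit with no such remainder. Consider
an exponential clock whose rate is the total weight $MR_M$. Its ringing
time has the same distribution as a \emph{fixed} function of $\xi/M$, where
$\xi$ is a standard exponential variable. Taking logarithms gives an exact
formula for $\delta_M$, and the limit follows by dominated convergence in
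one variable. The argument needs no moment inequality, concentration bound
or limit theorem for sample means.

We also prove the KL identity, so that both results are covered in full.
Here a standard use of symmetry reduces the original calculation to one
line, and we claim no new idea for it.

\section{Importance Weighting}
\label{sec:iw}

Fix $\x$ with $0<p(\x)<\infty$, and write
\[
\omega(\z)=\frac{p(\z,\x)}{q(\z)},\qquad
R_M=\frac1M\sum_{m=1}^M\omega(\z_m),\qquad
q(\z_{1:M})=\prod_{m=1}^M q(\z_m).
\]
Unless a subscript says otherwise, $\z_{1:M}$ is drawn from $q(\z_{1:M})$.
As in~\cite{ds18}, we assume $\E R=p(\x)$, that is, $q$ covers the posterior.
Since $\log R_M\le R_M$, the looseness is well defined, and by Jensen's
inequality it lies in $[0,\infty]$.

In this section we take $R>0$ almost surely. Without this,
Alg.~\ref{alg:qM} would be undefined with positive probability.

\begin{algorithm}[h]
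\begin{enumerate}
\item Sample a batch of $M$ independent points from $q$.
\item Pick one of them, with probability proportional to its weight $\omega$.
\item Move that point to the front, keeping the order of the others, and
output the batch.
\end{enumerate}
\caption{Sampling from $q_M(\z_{1:M})$}
\label{alg:qM}
\end{algorithm}

\begin{thm}[{\cite[Theorem 1]{ds18}}]
\label{thm:decomp}
Let $q_M$ be the density of the output of Alg.~\ref{alg:qM}, and let
$p_M(\z_{1:M},\x)=p(\z_1,\x)\,q(\z_{2:M})$. Then
\begin{equation}
q_M(\z_{1:M})=\frac{p_M(\z_{1:M},\x)}{R_M}.
\label{eq:qM}
\end{equation}
The ELBO of the pair $(q_M,p_M)$ equals $\IW$, and
\begin{equation}
\log p(\x)-\IW=\KL{q_M(\z_{1:M})}{p_M(\z_{1:M}\mid\x)}.
\label{eq:kl}
\end{equation}
\end{thm}

The proof is in Section~\ref{app:iw}. Augmented distributions of this kind
go back to particle MCMC~\cite{andrieu}. Le et al.~\cite{le} wrote
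$\delta_M$ as a divergence between a different pair of distributions, and
Domke and Sheldon~\cite{ds19} later extended Thm.~\ref{thm:decomp} to
general estimators equipped with a coupling.

As observed in~\cite[Theorem 2]{ds18}, the chain rule splits
Eq.~\ref{eq:kl} into $\KL{q_M(\z_1)}{p(\z_1\mid\x)}$ and the conditional
divergence $\KL{q_M(\z_{2:M}\mid\z_1)}{q(\z_{2:M})}$. So $\delta_M$ also
bounds the error of the selected point as a posterior sample.

\section{Looseness and Variance}
\label{sec:var}

We now ask how fast $\delta_M$ decreases. Only the distribution of the
weights matters, so $R$ can be any non-negative random variable with mean
$p(\x)$.

\begin{thm}
\label{thm:limit}
If $\V[R]<\infty$ and $\delta_m<\infty$ for at least one $m$, then
\[
\lim_{M\to\infty}M\bigl(\log p(\x)-\IW\bigr)=\frac{\V[R]}{2p(\x)^2}.
\]
\end{thm}

This contains Theorem~3 of~\cite{ds18}, which reaches the same conclusion
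assuming $\E|R-p(\x)|^{2+\alpha}<\infty$ for some $\alpha>0$ and
$\limsup_M\E[1/R_M]<\infty$. The first of these makes the variance finite.
The second makes $\delta_m$ finite for large $m$, because $\log y\le y$
gives $\delta_m\le p(\x)\,\E[1/R_m]$. Neither assumption of
Thm.~\ref{thm:limit} can be relaxed, since $M\delta_M\to\infty$ if either
one fails (Section~\ref{app:sharp}).

Earlier proofs expand the logarithm of the sample mean. Maddison et
al.~\cite[Prop.~1]{maddison} do so with a sixth moment, and
Nowozin~\cite{nowozin} with all moments. Domke and Sheldon reach
$2+\alpha$ moments through a lemma on the Taylor remainder, two
applications of H\"older's inequality, and a second lemma that rests on the
Marcinkiewicz--Zygmund inequality. Daudel et al.~\cite[Theorem 3]{daudel23}
extend the limit to a R\'enyi version of the bound. Ch\'erief-Abdellatif et
al.~\cite{cherief} control the looseness uniformly over parameters, using
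fourth moments and again the Marcinkiewicz--Zygmund inequality.

The closest work in method is by Daudel and Roueff~\cite[Theorem 1]{roueff},
who use Laplace transforms to study ratios of sample means. Their result
includes the $1/M$ term of $\E R_M^{-\mu}$, assuming finite variance and
$\Prob(R\le r)=O(r^\eta)$ for some $\eta>0$. Thus it was already known that
two moments suffice for closely related expansions.

\subsection{An exact formula for the looseness}

Dividing $R$ by $p(\x)$ changes neither $\delta_M$ nor the relative
variance, so from now on $p(\x)=1$. Suppose $R>0$ almost surely, and define
\begin{equation}
\psi(t)=-\log\E e^{-tR},\qquad G(u)=\log\frac{\psi^{-1}(u)}{u}\quad(u>0).
\label{eq:G}
\end{equation}
As $t$ runs over $[0,\infty)$, the quantity $\E e^{-tR}$ decreases
continuously and strictly from $1$ to $0$. So $\psi$ is a continuous
increasing bijection of $[0,\infty)$, and $G$ is continuous. Jensen's
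inequality gives $\psi(t)\le t$, so $G\ge0$.

\begin{lem}
\label{lem:clock}
Let $\xi$ be a standard exponential variable. For every $M\ge1$,
\begin{equation}
\delta_M=\E\,G(\xi/M)=M\int_0^\infty G(u)\,e^{-Mu}\,du ,
\label{eq:exact}
\end{equation}
where the common value may be $+\infty$.
\end{lem}

The sample size now appears only as a scale factor, and $M\delta_M$ tends
to the slope of $G$ at zero. For example, exponential weights have
$\psi(t)=\log(1+t)$ and $G(u)=\log\bigl((e^u-1)/u\bigr)$. The slope is
$1/2$, which is half their variance.

Section~\ref{app:limit} proves Lemma~\ref{lem:clock} and
Thm.~\ref{thm:limit}. The clock is borrowed from the Gumbel trick, and
Section~\ref{app:related} describes this and other sources.

\appendix
\section{Appendix}

\subsection{Proof for Section~\ref{sec:iw}}
\label{app:iw}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Reordering a batch preserves Lebesgue measure, the density $q(\z_{1:M})$,
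and the value of $R_M$. The output $\z_{1:M}$ can arise in $M$ ways, one
for each original position of $\z_1$. Each way contributes the density of
the batch times the probability of picking $\z_1$, so
\[
q_M(\z_{1:M})=M\cdot q(\z_{1:M})\cdot\frac{\omega(\z_1)}{MR_M}
=\frac{p_M(\z_{1:M},\x)}{R_M}.
\]
Because the algorithm only reorders the batch, $R_M$ has the same
distribution under $q_M$ as under $q$. Hence
$\E_{q_M}\log(p_M/q_M)=\E_{q_M}\log R_M=\IW$. Since $p_M(\x)=p(\x)$,
subtracting this from $\log p(\x)$ gives Eq.~\ref{eq:kl}.
\end{proof}

\subsection{Asymptotics}
\label{app:limit}

Recall that $p(\x)=1$, and write $\sigma^2=\V[R]$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We have $R>0$ almost surely, since otherwise $R_m=0$ with positive
probability and $\delta_m=\infty$. So Lemma~\ref{lem:clock}, proved below,
applies.

First we find the slope of $G$. As $0\le e^{-y}-1+y\le y^2/2$ for $y\ge0$,
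dominated convergence gives $\E e^{-tR}=1-t+\frac12(1+\sigma^2)t^2+o(t^2)$
as $t\downarrow0$. Therefore $\psi(t)=t-\frac12\sigma^2t^2+o(t^2)$, and
with $u=\psi(t)$,
\begin{equation}
\frac{G(u)}{u}=\frac{-\log\bigl(\psi(t)/t\bigr)}{\psi(t)}
\longrightarrow\frac{\sigma^2}{2}\qquad\text{as }u\downarrow0 .
\label{eq:slope}
\end{equation}
In particular, the continuous function $G(u)/u$ is bounded on $(0,1]$.

Now split Eq.~\ref{eq:exact} at $u=1$, and put $v=Mu$ in the first part:
\[
M\delta_M=\int_0^M\frac{G(v/M)}{v/M}\,v e^{-v}\,dv
+M^2\int_1^\infty G(u)\,e^{-Mu}\,du .
\]
The first term tends to $\sigma^2/2$, by Eq.~\ref{eq:slope}, dominated
convergence and $\int_0^\infty ve^{-v}dv=1$. For $M\ge m$ and $u\ge1$ we
have $e^{-Mu}\le e^{m-M}e^{-mu}$. So, by Eq.~\ref{eq:exact} for $m$, the
second term lies between $0$ and $M^2e^{m-M}\delta_m/m$, which tends to
zero.
\end{proof}

\subsubsection{Proof of the Lemma}

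\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Take $\xi$ independent of the weights. Since $MR_M$ is a sum of $M$
independent copies of $R$, for every $t\ge0$,
\[
\Prob\Bigl(\frac{\xi}{MR_M}>t\Bigr)=\E e^{-tMR_M}=e^{-M\psi(t)}
=\Prob\bigl(\psi^{-1}(\xi/M)>t\bigr).
\]
The two variables thus have the same distribution. Taking logarithms,
\[
\log(\xi/M)-\log R_M\ \overset{d}{=}\ \log(\xi/M)+G(\xi/M).
\]
Both sides have an expectation in $(-\infty,\infty]$, because $\log\xi$ is
integrable, $-\log R_M\ge-R_M$, and $G\ge0$. Cancelling the finite number
$\E\log(\xi/M)$ gives $\delta_M=\E\,G(\xi/M)$. Finally, $\xi/M$ has density
$Me^{-Mu}$.
\end{proof}

\subsection{Necessity of the Assumptions}
\label{app:sharp}

The proofs of the two theorems are complete. The following converse uses
the same formula.

\begin{prop}
If $\V[R]=\infty$, or if $\delta_m=\infty$ for every $m$, then
$M\delta_M\to\infty$.
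\end{prop}

\begin{proof}
The second case is immediate, so suppose $\V[R]=\infty$ and some $\delta_m$
is finite. Then $R>0$ almost surely, as before. Let $u=\psi(t)\le t$. Using
$-\log y\ge1-y$ and $\E e^{-tR}=e^{-u}\le1-u+t^2/2$, we get
\[
\frac{G(u)}{u}\ \ge\ \frac{t-u}{t^2}\ \ge\
\E\,\frac{e^{-tR}-1+tR}{t^2}-\frac12 .
\]
The quantity under the expectation is non-negative and tends to $R^2/2$ as
$t\downarrow0$. By Fatou's lemma, $G(u)/u\to\infty$ as $u\downarrow0$.
Applying Fatou's lemma again, now to
$M\delta_M=\int_0^\infty\frac{G(v/M)}{v/M}\,ve^{-v}dv$, proves the claim.
\end{proof}

The lower-tail assumption of Thm.~\ref{thm:limit} is strictly weaker than
the one in~\cite{ds18}. Take a bounded positive $R$ with
$\Prob(R\le e^{-y})=y^{-2}$ for all large $y$. Then $\delta_1<\infty$. On
the other hand, $\E[1/R_M]\ge e^{y}y^{-2M}$ for all large $y$, so
$\E[1/R_M]=\infty$ for every $M$.

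\subsection{Relationship to Other Representations}
\label{app:related}

Given the weights, $\xi/(MR_M)$ is distributed as the first ringing time
among $M$ independent exponential clocks with rates $\omega(\z_m)$.
Recovering the logarithm of a sum from this time is the Gumbel
trick~\cite{hazan,balog}. Dividing a gamma variable by a random total mass
is also a standard device in Bayesian nonparametrics~\cite{james}.

Lemma~\ref{lem:clock} is closely related to Frullani's integral for the
logarithm. Merhav and Sason~\cite[Eq.~3]{merhav} apply that integral to
sums of independent variables. In our notation their formula gives
\[
\delta_M=\int_0^\infty\bigl(e^{-M\psi(t)}-e^{-Mt}\bigr)\frac{dt}{t}.
\]
Lamkin and Tkocz~\cite{lamkin} use similar representations to study how
moments of averages vary with $M$. The last step in the proof of
Thm.~\ref{thm:limit} is the classical initial value argument for Laplace
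transforms.

The step we add is to invert $\psi$. This moves the distribution of $R$ out
of the exponent and into the single function $G$, so that no estimate on
$R_M$ is needed. We have not seen Eq.~\ref{eq:exact}, or its use for this
limit, in earlier work.

\end{document}
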